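\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,d}

\begin{document}

\begin{center}
{\Large\bfseries A characterization of local entropy at every point\\ of the Wasserstein space\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1em}

\begin{abstract}
Convergence rates in Fr\'echet regression are often derived from the entropy integral of a ball of radius $\delta$ around the target. In the quadratic Wasserstein space over an interval, this integral is known to have order $\delta^{-1/2}$ if the target has an absolutely continuous component. We determine it for every target and every radius, up to universal constants, by an explicit count of dyadic intervals. The underlying formula for covering numbers holds for Wasserstein distances of any finite order over cubes, compact manifolds and all other compact Ahlfors regular spaces. It implies that the usual bounded entropy condition fails at every target. Over an interval, we identify all possible rates of divergence. The slowest is $\sqrt{\log(1/\delta)}$ and occurs exactly at finitely supported targets, while the rate $\delta^{-1/2}$ never occurs at a singular target. We also determine the local entropy at every point of the class of distribution functions with two-sided Lipschitz bounds.
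\end{abstract}

\section{Introduction}

Samples of probability distributions, networks or shapes are commonly analyzed as samples from a metric space $(\M,d_\M)$. In the Fr\'echet regression of \citet{PM2019}, an $\M$-valued response $Y$ is related to a predictor $X$ through the minimizer $m_\oplus(x)$ of $y\mapsto\E(d_\M^2(Y,y)\mid X=x)$. The rate theory of that paper, and of later work such as \citet{CM2022}, depends on the size of small balls around this minimizer.

Let $B_\M(y,r)$ be the open ball in $\M$ with center $y$ and radius $r$. Let $N(r,S,d_\M)$ be the covering number of $S\subset\M$ by open balls of radius $r$ with centers in $S$, and put
\[
H_\M(y,\delta):=\int_0^1\sqrt{1+\log N(\delta\epsilon,B_\M(y,\delta),d_\M)}\dd\epsilon .
\]
The standard assumption is the following.

\begin{condition}\label{con:A}
The integral $H_\M(m_\oplus(x),\delta)$ stays bounded as $\delta\to0$.
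\end{condition}

Several recent papers examine this assumption for the quadratic Wasserstein space $\W$ of distributions on $[0,1]$. \citet{IJP2025} proved $H_\W=O(\delta^{-\beta})$ for all $\beta>1/2$, and \citet{PM2026} reached $\beta=1/2$. \citet{IJP2027} disproved Condition~\ref{con:A} by a lower bound of order $\sqrt{\log(1/\delta)}$ at targets with densities bounded away from zero and infinity. They obtained the same bound within the class $\W_{L,U}$ of distribution functions with slopes in $[L,U]$, for targets whose slopes stay away from $L$ and $U$. The strongest result we know of is due to \citet{IJ2026}. They showed that $\log N(\delta\epsilon,B_\W(F,\delta),d_\W)$ has order $1/(\delta\epsilon)$, and hence $H_\W(F,\delta)$ has order $\delta^{-1/2}$, whenever $F$ has a nonzero absolutely continuous component. The constants in their lower bound depend on $F$. Their paper gives no lower bound at discrete or other singular targets, and it does not treat $\W_{L,U}$ or multivariate distributions.

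In this paper, we remove all assumptions on the target. Let $\mu_F$ be the probability measure of $F$, and let $D_F(\delta)$ be the largest $k$ such that at least $k$ dyadic intervals $I$ satisfy $\mu_F(I)|I|^2\ge\delta^2/k$. We prove that
\begin{equation}\label{eq:intro}
\log N(\delta\epsilon,B_\W(F,\delta),d_\W)\asymp\frac{D_F(\delta)}{\epsilon},
\qquad H_\W(F,\delta)\asymp\sqrt{D_F(\delta)}
\end{equation}
for all $F\in\W$, $0<\delta\le1$ and $0<\epsilon\le\epsilon_0$. Here $\asymp$ means that the ratio is bounded above and below by positive constants, and in \eqref{eq:intro} these constants and $\epsilon_0$ are universal. We obtain \eqref{eq:intro} as a case of a formula for the $p$-Wasserstein space over any compact Ahlfors regular space. We then describe exactly which functions of $\delta$ occur as the order of $H_\W(F,\delta)$, and prove a counterpart of \eqref{eq:intro} at every point of $\W_{L,U}$.

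Our arguments build on several known ideas. Subdividing cubes until a set function falls below a threshold is the method of \citet{BS1967}. \citet{KNZ2023} applied it, with the set function used in Section~\ref{sec:first}, to find quantization dimensions of a single measure. Transport along nested partitions is standard in the study of empirical measures; see \citet{WB2019}. Like that of \citet{IJ2026}, our lower bounds end with a packing of a hypercube. Among related results, \citet{Kl2012} found the critical entropy exponent of the whole Wasserstein space over a compact manifold. In isotonic regression, logarithmic complexity at piecewise constant signals appears in \citet{CGS2015}, and \citet{Sh2026} determined the order of the least squares risk at every signal.

Section~\ref{sec:first} contains the characterization for full Wasserstein spaces and the classification of rates. Section~\ref{sec:second} treats $\W_{L,U}$, and Section~\ref{sec:discussion} comments on consequences and limitations.

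\section{First characterization}\label{sec:first}

Let $(\X,\rho)$ be a compact metric space and $1\le p<\infty$. We write $\W_p$ for the set of Borel probability measures on $\X$, with the metric
\[
d_p(\mu,\nu):=\Big(\min_{\pi}\int\rho(x,y)^p\dd\pi(x,y)\Big)^{1/p},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. We assume that $\X$ has a dyadic structure of dimension $s>0$.

\begin{condition}\label{con:B}
There are $\lambda\in(0,1/2]$, $\kappa\ge1$ and finite Borel partitions $\mathcal D_0=\{\X\},\mathcal D_1,\ldots$ of $\X$, each refining the preceding one, such that every $Q\in\mathcal D_j$ satisfies the following with $\ell(Q):=\lambda^j$.
\begin{enumerate}
\item[(i)] $Q$ has diameter at most $\kappa\ell(Q)$ and contains a ball $B_\X(z(Q),\ell(Q)/\kappa)$.
\item[(ii)] $Q$ contains at least two members of $\mathcal D_{j+1}$ and, for each $m\ge0$, between $\kappa^{-1}\lambda^{-ms}$ and $\kappa\lambda^{-ms}$ members of $\mathcal D_{j+m}$.
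\item[(iii)] At most $\kappa$ members of $\mathcal D_j$ are at distance less than $\ell(Q)$ from $Q$.
\end{enumerate}
\end{condition}

The usual half-open dyadic cubes of $[0,1]^d$, closed where a coordinate equals $1$, satisfy Condition~\ref{con:B} with $\lambda=1/2$ and $s=d$. More generally, suppose that $\X$ is Ahlfors $s$-regular, meaning that some Borel measure gives mass $\asymp r^s$ to every ball of radius $r\le1$. Compact Riemannian manifolds and convex bodies are examples. Such a space is doubling, and every doubling space has nested Borel partitions satisfying (i) \citep[Theorem 2.1]{KRS2012}. Comparing volumes gives (ii) and (iii), once we keep only every $m_0$th partition for a large $m_0$.

We call the members of $\mathcal D_j$ the cubes of generation $j$. The parent of $Q$ is denoted by $\widehat Q$, and $b\le\kappa\lambda^{-s}$ is the largest number of children of a cube. A \emph{tree} is a finite family $T$ of cubes that contains $\X$ and the parent of each of its other members. Let $\partial T$ consist of the cubes outside $T$ whose parents are in $T$. Then $\partial T$ is a partition of $\X$, and $\#T<\#\partial T\le b\,\#T$. We set $\ell_T(x):=\ell(Q)$, where $Q$ is the smallest cube of $T$ containing $x$.

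A \emph{weight} is a summable function $a\ge0$ on the cubes with $a(\X)=1$ and $a(\widehat Q)\ge2a(Q)$ for all $Q\neq\X$. For $0<\delta\le1$, define
\[
D(a,\delta):=\max\big\{k\ge1:\ \text{at least $k$ cubes $Q$ satisfy } a(Q)\ge\delta^p/k\big\}.
\]
The maximum exists because $k=1$ qualifies and the $k$th largest value of $a$ is $o(1/k)$. It is nonincreasing in $\delta$. Put
\begin{equation}\label{eq:heavy}
k:=D(a,\delta),\qquad \eta:=\delta^p/k,\qquad T:=\{Q:a(Q)\ge\eta\},
\end{equation}
and call the cubes in $T$ \emph{heavy} at radius $\delta$. They form a tree. The maximality of $k$ gives the first, and hence the second, of the relations
\begin{equation}\label{eq:leaves}
\#T=k,\qquad \sum_{P\in\partial T}a(P)\le b\,\delta^p .
\end{equation}
For $\mu\in\W_p$, we use the weight $a_\mu(Q):=\mu(Q)\ell(Q)^p$ and write $D_\mu(\delta):=D(a_\mu,\delta)$.

Two standard facts will be used. First, $N(r,S,d_\M)\le n$ if $S$ is covered by $n$ open balls of radius $r/2$ with arbitrary centers, and $N(r,S,d_\M)\ge n$ if $S$ contains $n$ points at mutual distances at least $2r$. Second, for every $n\ge1$ there are at least $e^{n/8}$ vectors in $\{0,1\}^n$, any two of which differ in more than $n/4$ coordinates. This is the Varshamov--Gilbert bound; it follows by taking a maximal such family and applying Hoeffding's inequality. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

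\begin{proposition}\label{thm:first}
Under Condition~\ref{con:B}, there are $c,C>0$ and $\epsilon_0\in(0,1)$, depending only on $p,s,\lambda,\kappa$, such that for every $\mu\in\W_p$ and $0<\delta\le1$,
\begin{align}
\log N(\delta\epsilon,B_{\W_p}(\mu,\delta),d_p)&\le C\,D_\mu(\delta)\,\epsilon^{-s},\qquad 0<\epsilon\le1,\label{eq:upper}\\
\log N(\delta\epsilon,B_{\W_p}(\mu,\delta),d_p)&\ge c\,D_\mu(\delta)\,\epsilon^{-s},\qquad 0<\epsilon\le\epsilon_0.\label{eq:lower}
\end{align}
Moreover,
\begin{equation}\label{eq:range}
c\log(e/\delta)\le D_\mu(\delta)\le C\delta^{-s}.
\end{equation}
\end{proposition}

\begin{proof}
Write $[z]$ for the unit mass at $z$. We begin with \eqref{eq:upper}, using the following claim, which is proved at the end. For every tree $S$ and every $r>0$, there is a set $\mathcal N\subset\W_p$ with $\log\#\mathcal N\le C\,\#S$ such that all $\nu\in\W_p$ satisfy
\begin{equation}\label{eq:claim}
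\int\ell_S^p\dd\nu\le r^p\quad\Longrightarrow\quad\min_{\tilde\nu\in\mathcal N}d_p(\nu,\tilde\nu)\le Cr .
\end{equation}

Take $k,\eta,T$ from \eqref{eq:heavy} with $a=a_\mu$. Let $T^+$ consist of the cubes $R$ at distance less than $\ell(R)$ from a heavy cube of the same generation. Then $T^+$ is a tree containing $T$, and $\#T^+\le\kappa k$. For all $x,y\in\X$,
\begin{equation}\label{eq:lip}
\ell_{T^+}(y)\le\ell_T(x)+\rho(x,y)/\lambda .
\end{equation}
To see this, let $R\in\partial T^+$ contain $y$, so that $\ell(R)=\lambda\ell_{T^+}(y)$. If $\ell_T(x)<\ell_{T^+}(y)$, then the cube containing $x$ in the generation of $R$ is heavy. Since $R\notin T^+$, this forces $\rho(x,y)\ge\ell(R)$, and \eqref{eq:lip} follows.

By \eqref{eq:leaves}, we have $\int\ell_T^p\dd\mu=\lambda^{-p}\sum_{P\in\partial T}a_\mu(P)\le C\delta^p$. Applying Minkowski's inequality to \eqref{eq:lip} under an optimal coupling, we get
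\[
\int\ell_{T^+}^p\dd\nu\le C\delta^p\qquad\text{for every }\nu\in B_{\W_p}(\mu,\delta).
\]
For $m\ge0$, let $S$ be obtained from $T^+$ by adding, for each of its cubes, all descendants in the next $m$ generations. Then $\#S\le Ck\lambda^{-ms}$ and $\ell_S\le\lambda^m\ell_{T^+}$. By \eqref{eq:claim}, there are at most $\exp(Ck\lambda^{-ms})$ measures that approximate all of $B_{\W_p}(\mu,\delta)$ within $C_1\lambda^m\delta$, for a constant $C_1\ge1$. The least $m$ with $C_1\lambda^m<\epsilon/2$ gives \eqref{eq:upper}.

We turn to \eqref{eq:lower}. Let $A:=\kappa(b+1)^{1/p}$, and now take $k,\eta,T$ from \eqref{eq:heavy} at radius $\delta/A$. Thus $k\ge D_\mu(\delta)$ and $k\eta=(\delta/A)^p$. A cube $P\in\partial T$ may have no mass, so we supply it with mass from its parent. Define
\[
t_P:=\frac{\eta}{2b\,a_\mu(\widehat P)},\qquad \mu_P:=t_P\,\mu|_{\widehat P},\qquad m_P:=\mu_P(\X)=\frac{\eta}{2b\,\ell(\widehat P)^p}.
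\]
The heavy cubes containing a point $x$ form a chain. Their weights are at least $\eta$, and they at least double from child to parent. Therefore
\[
\sum_{P\in\partial T}t_P\mathbf 1_{\widehat P}(x)\le\frac12\sum_{Q\in T:\,x\in Q}\frac{\eta}{a_\mu(Q)}\le1,
\]
so $\mu_0:=\mu-\sum_{P\in\partial T}\mu_P$ is a nonnegative measure.

Fix $m\ge0$. Let $\mathcal R_P$ be the family of descendants of $P$ lying $m$ generations below it, and let $\mathcal R:=\bigcup_{P\in\partial T}\mathcal R_P$. This is a partition of $\X$ into $n\ge k\lambda^{-ms}/\kappa$ cubes. For $R\in\mathcal R_P$, put $w_R:=m_P/\#\mathcal R_P$ and fix two distinct children $R^0,R^1$ of $R$. Condition~\ref{con:B}(ii) gives
\begin{equation}\label{eq:unit}
w_R\,\ell(R)^p\ge c\,\eta\,\lambda^{m(s+p)} .
\end{equation}
For $\omega\in\{0,1\}^{\mathcal R}$, define the probability measure
\[
\nu_\omega:=\sum_{R\in\mathcal R}\Big(\mu_0(R)\,[z(R^0)]+w_R\,[z(R^{\omega_R})]\Big).
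\]
We can transport $\mu$ to $\nu_\omega$ by moving $\mu_0|_P$ within $P$ and $\mu_P$ within $\widehat P$, for each $P\in\partial T$. Hence
\[
d_p(\mu,\nu_\omega)^p\le\kappa^p\sum_{P\in\partial T}\big(a_\mu(P)+m_P\ell(\widehat P)^p\big)\le\kappa^p(b+1/2)k\eta<\delta^p .
\]
Suppose that $\omega$ and $\omega'$ differ in more than $n/4$ coordinates. After exchanging them if necessary, at least $n/8$ cubes $R$ have $\omega_R=1$ and $\omega'_R=0$. For each such cube, $\nu_\omega$ has mass $w_R$ at $z(R^1)$, whereas $\nu_{\omega'}(R^1)=0$. Every coupling moves this mass by at least $\lambda\ell(R)/\kappa$. By \eqref{eq:unit},
\[
d_p(\nu_\omega,\nu_{\omega'})^p\ge c\,n\eta\lambda^{m(s+p)}\ge(c_1\lambda^m\delta)^p
\]
for a constant $c_1\in(0,1]$. Let $\epsilon_0:=c_1/2$, and for $\epsilon\le\epsilon_0$ take the largest $m$ with $c_1\lambda^m\ge2\epsilon$. By the Varshamov--Gilbert bound, the left side of \eqref{eq:lower} is at least $n/8\ge ck\epsilon^{-s}$.

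Next we prove \eqref{eq:range}. Generation $j$ contains a cube of weight at least $\lambda^{j(s+p)}/\kappa$, and $\X$ has weight $1$. Thus at least $c\log(e/\delta)$ cubes have weight $\delta^p$ or more, which gives the first inequality. For any cube $Q$ and any $\eta>0$, counting generation by generation shows that
\begin{equation}\label{eq:count}
\#\{R\subset Q:a_\mu(R)\ge\eta\}\le\sum_{m\ge0}\min\Big\{\kappa\lambda^{-ms},\frac{\lambda^{mp}a_\mu(Q)}{\eta}\Big\}\le C\Big(\frac{a_\mu(Q)}{\eta}\Big)^{s/(s+p)}.
\end{equation}
For $Q=\X$, $k=D_\mu(\delta)$ and $\eta=\delta^p/k$, this reads $k\le C(k/\delta^p)^{s/(s+p)}$. Hence $k\le C\delta^{-s}$.

Finally, we establish \eqref{eq:claim}. Let $n:=\#S$ and suppose that $\int\ell_S^p\dd\nu\le r^p$. For $Q\in S$, put $u_Q:=r^p/(n\ell(Q)^p)$, and let $E_Q$ be the set of points whose smallest cube in $S$ is $Q$. We define nonnegative measures $\alpha_Q,\beta_Q,\gamma_Q$ on $Q$, treating children before their parents. Let
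\[
\gamma_Q:=\nu|_{E_Q}+\sum_{R\in S:\,\widehat R=Q}\beta_R .
\]
If $Q\ne\X$, set $n_Q:=\lfloor\gamma_Q(Q)/u_Q\rfloor$ and split $\gamma_Q=\alpha_Q+\beta_Q$ into two multiples of $\gamma_Q$ with $\alpha_Q(Q)=n_Qu_Q$ and $\beta_Q(Q)<u_Q$. For $Q=\X$, set $\alpha_\X:=\gamma_\X$. Then $\nu=\sum_{Q\in S}\alpha_Q$, and
\begin{equation}\label{eq:round}
\sum_{Q\in S}\alpha_Q(Q)\ell(Q)^p\le\int\ell_S^p\dd\nu+\sum_{R\in S\setminus\{\X\}}u_R\,\ell(\widehat R)^p\le(1+\lambda^{-p})r^p .
\end{equation}
It follows that $\tilde\nu:=\sum_{Q\in S}\alpha_Q(Q)[z(Q)]$ satisfies $d_p(\nu,\tilde\nu)\le Cr$. Since $\tilde\nu$ has total mass one, it is determined by the $n-1$ nonnegative integers $n_Q$. By \eqref{eq:round}, their sum is at most $M:=\lfloor(1+\lambda^{-p})n\rfloor$. So there are at most $\binom{M+n-1}{n-1}\le2^{M+n}$ possibilities for $\tilde\nu$, as claimed.
\end{proof}

Integrating over $\epsilon$ gives $H_{\W_p}(\mu,\delta)\asymp\sqrt{D_\mu(\delta)}$ when $s<2$, and $H_{\W_p}(\mu,\delta)=\infty$ when $s\ge2$. In view of \eqref{eq:range}, Condition~\ref{con:A} fails at every point of each of these spaces.

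From now on, we take $\X=[0,1]$ with its dyadic intervals and $p=2$, so that $s=1$ and $b=2$. Identifying measures with distribution functions gives the space $\W$, with $d_\W(F,G)=\|F^{-1}-G^{-1}\|_2$. Here $F^{-1}$ is the quantile function and $\|\cdot\|_2$ is the norm of $L^2(0,1)$. Proposition~\ref{thm:first} now yields \eqref{eq:intro}. To describe the possible rates, call $\varphi:[0,\infty)\to(0,\infty)$ \emph{admissible} if it is convex, nondecreasing and unbounded, and
\[
\sup_{\tau,v\ge0}\frac{\varphi(\tau+v)}{2^{v}\varphi(\tau)}<\infty .
\]

\begin{proposition}\label{thm:rates}
\begin{enumerate}
\item[(i)] Let $h:(0,1]\to(0,\infty)$. There exists $F\in\W$ with $H_\W(F,\delta)\asymp h(\delta)$ on $(0,1]$ if and only if $h(2^{-\tau})^2\asymp\varphi(\tau)$ on $[0,\infty)$ for some admissible $\varphi$.
\item[(ii)] Let $K\in\mathbb N\cup\{\infty\}$ be the number of support points of $\mu_F$. With universal constants,
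\[
cK\le\liminf_{\delta\to0}\frac{H_\W(F,\delta)^2}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{H_\W(F,\delta)^2}{\log(1/\delta)}\le CK .
\]
\item[(iii)] Let $f$ be the density of the absolutely continuous part of $\mu_F$, and let $Z:=\int_0^1f^{1/3}$. With universal constants,
\[
cZ^{3/2}\le\inf_{0<\delta\le1}\delta H_\W(F,\delta)^2\le\limsup_{\delta\to0}\delta H_\W(F,\delta)^2\le CZ^{3/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:intro}, we may replace $H_\W(F,\delta)^2$ by $D_F(\delta)$ throughout. Fix $F$ and write $a:=a_{\mu_F}$. For $0<\theta\le1$,
\[
N(\theta\delta\epsilon_0,B_\W(F,\theta\delta),d_\W)\le N(\theta\delta\epsilon_0/2,B_\W(F,\delta),d_\W).
\]
Together with Proposition~\ref{thm:first} and the monotonicity of $D_F$, this gives
\begin{equation}\label{eq:growth}
D_F(\delta)\le D_F(\theta\delta)\le CD_F(\delta)/\theta .
\end{equation}
By \eqref{eq:range} and \eqref{eq:growth}, the threshold $\eta(\tau):=4^{-\tau}/D_F(2^{-\tau})$ satisfies
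\begin{equation}\label{eq:eta}
\eta(0)\ge c,\qquad c\,8^{-v}\le\eta(\tau+v)/\eta(\tau)\le4^{-v}\quad(\tau,v\ge0).
\end{equation}

Link each dyadic interval of positive mass to one of its children of largest mass. This divides the intervals of positive mass into disjoint infinite chains. Along each chain, the ratio of consecutive weights lies in $[1/8,1/4]$. For a chain $\Gamma$, let $a_\Gamma\le1$ be its first weight, and put $\tau_\Gamma:=\inf\{\tau\ge0:\eta(\tau)\le a_\Gamma\}$. By \eqref{eq:eta}, we have $\eta(\tau_\Gamma)\asymp a_\Gamma$. Consider the number of intervals of $\Gamma$ that are heavy at radius $2^{-\tau}$. It is zero if $\tau<\tau_\Gamma$ and at most $C$ if $\tau=\tau_\Gamma$. If $\tau>\tau_\Gamma$, it is of order
\[
1+\log\big(a_\Gamma/\eta(\tau)\big)\asymp1+\tau-\tau_\Gamma .
\]
Define $\varphi_F(\tau):=\sum_\Gamma(1+\tau-\tau_\Gamma)_+$. Summing over the chains and using \eqref{eq:leaves}, we obtain $cD_F(2^{-\tau})\le\varphi_F(\tau)\le CD_F(2^{-\tau-1})$. So $\varphi_F(\tau)\asymp D_F(2^{-\tau})$ with universal constants, by \eqref{eq:growth}. The function $\varphi_F$ is convex, nondecreasing and unbounded, and \eqref{eq:growth} shows that it is admissible. This proves necessity in (i).

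As $\tau\to\infty$, the ratio $\varphi_F(\tau)/(1+\tau)$ increases to the number of chains. That number is the limit, as $j\to\infty$, of the number of intervals of positive mass in generation $j$, and therefore equals $K$. This proves (ii).

For sufficiency in (i), let $\varphi$ be admissible. In this part of the proof, constants may depend on $\varphi$. For integers $j\ge0$, put
\[
\Delta_j:=\varphi(j+1)-\varphi(j),\qquad w_j:=\sup_{i\ge0}2^{-i}\Delta_{j+i}.
\]
Admissibility gives $0<w_j\le C\varphi(j)$ and $w_j\le w_{j+1}\le2w_j$. For $l\le j$, we have
$\Delta_l\le w_l\le\sum_{i=l}^{j-1}2^{l-i}\Delta_i+2^{l-j}w_j$. Hence
\[
\max\{w_0,\varphi(j)-\varphi(0)\}\le\sum_{l=0}^jw_l\le2\varphi(j)+2w_j .
\]
Let $b_j:=2^{\lfloor\log_2(w_j/w_0)\rfloor}$ and $S_j:=b_0+\cdots+b_j$. Then $b_0=1$, $b_j/b_{j-1}\in\{1,2\}$ and $S_j\asymp\varphi(j)$. Let $F$ be the distribution function of $\sum_{j\ge1}\xi_j2^{-j}$, where the $\xi_j$ are independent, $\xi_j$ is uniform on $\{0,1\}$ if $b_j=2b_{j-1}$, and $\xi_j=0$ otherwise. Generation $j$ then has exactly $b_j$ intervals of positive mass, each of weight $4^{-j}/b_j$.

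The $S_j$ intervals of positive mass in generations $0,\ldots,j$ have weights at least $4^{-j}/S_j$, so $D_F(2^{-j})\ge S_j$. Consequently, the heavy intervals at radius $2^{-j}$ are those of positive mass in generations $0,\ldots,i$, for some $i\ge j$. By \eqref{eq:heavy} and \eqref{eq:leaves}, we have $D_F(2^{-j})=S_i$ and $4^{-i}/b_i\ge4^{-j}/S_i$. Thus
\[
S_i-S_j\le(i-j)b_i\le(i-j)4^{-(i-j)}S_i\le S_i/4 .
\]
We conclude that $D_F(2^{-j})\asymp S_j\asymp\varphi(j)$. Monotonicity and the bound $\varphi(j+1)\le C\varphi(j)$ extend this to noninteger arguments, which proves (i).

For (iii), take $k,\eta,T$ from \eqref{eq:heavy}, and note that $k\eta^{1/3}=(k\delta)^{2/3}$. H\"older's inequality on each $P\in\partial T$ gives
\[
Z\le\sum_{P\in\partial T}a(P)^{1/3}\le2(k\delta)^{2/3},
\]
which is the lower bound. Let $f_j$ equal $\mu_F(I)/|I|$ on each interval $I$ of generation $j$, so that $\sum_{I\in\mathcal D_j}a(I)^{1/3}=\int_0^1f_j^{1/3}$. Applying \eqref{eq:count} to these intervals, and counting all earlier generations in full, we get
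\[
(k\delta)^{2/3}\le2^j\eta^{1/3}+C\int_0^1f_j^{1/3}.
\]
The first term vanishes as $\delta\to0$. By differentiation of measures, $f_j\to f$ almost everywhere. The functions $f_j^{1/3}$ are bounded in $L^3$, so their integrals tend to $Z$. Letting $\delta\to0$ and then $j\to\infty$ completes the proof.
\end{proof}

For example, the rates $\delta^{-\beta}$ with $0<\beta\le1/2$, $\{\log(e/\delta)\}^{\beta}$ with $\beta\ge1/2$, and $\delta^{-1/2}/\log(e/\delta)$ all occur. By (ii), the order $\sqrt{\log(1/\delta)}$ in the lower bound of \citet{IJP2027} is attained exactly at finitely supported targets. By (iii), the sufficient condition of \citet{IJ2026} for the rate $\delta^{-1/2}$ is also necessary. The partition estimate \eqref{eq:count} and its improvement for singular measures are classical, and $Z$ is the integral in Zador's quantization theorem; see \citet{KNZ2023}.

\section{Second characterization}\label{sec:second}

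We now consider the class $\W_{L,U}$ of \citet{IJP2027}, which consists of the $F\in\W$ whose difference quotients on $[0,1]$ lie in $[L,U]$. We assume $0<L<\min\{1,U\}$ and $U<\infty$, since the class has at most one element if $L\ge1$. Restricted to $[0,1]$, its members are exactly the Lipschitz functions $G$ with $G(0)\ge0$, $G(1)=1$ and $L\le G'\le U$ almost everywhere. Unless stated otherwise, constants in this section depend only on $L$ and $U$.

In this class, the role of the mass of an interval is played by the room left between the two constraints. For an interval $J\subset[0,1]$, define
\[
\sigma_F(J):=\min\Big\{\int_J(F'-L),\ \int_J(U-F')\Big\}.
\]
This quantity increases with $J$ and is at most $U|J|/2$. Let $tI$ denote the closed interval with the same midpoint as $I$ and length $t|I|$. Call a dyadic interval $I$ \emph{inner} if $3I\subset[0,1]$, and put
\[
a_F^*(I):=\begin{cases}|I|\,\sigma_F(3I)^2/(4U^2),&\text{if $I$ is inner},\\ |I|^3,&\text{otherwise}.\end{cases}
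\]
Since $a_F^*(I)\le|I|^3$ and $3I\subset3\widehat I$, this is a weight. Write $D_F^*(\delta):=D(a_F^*,\delta)$ and $H_{L,U}:=H_{\W_{L,U}}$.

\begin{proposition}\label{thm:second}
There is $\epsilon_0\in(0,1)$ such that, for every $F\in\W_{L,U}$, $0<\delta\le1$ and $0<\epsilon\le\epsilon_0$,
\[
\log N(\delta\epsilon,B_{\W_{L,U}}(F,\delta),d_\W)\asymp\frac{D_F^*(\delta)}{\epsilon},
\qquad H_{L,U}(F,\delta)\asymp\sqrt{D_F^*(\delta)} .
\]
\end{proposition}

\begin{proof}
We first show that, for $F,G\in\W_{L,U}$,
\begin{equation}\label{eq:equiv}
L\,d_\W(F,G)^2\le\|F-G\|_2^2\le U\,d_\W(F,G)^2 .
\end{equation}
Let $E:=\{(u,t):0\le u\le1,\ F(u)<t\le G(u)\}$. By Fubini's theorem,
\[
\int_0^1(F^{-1}-G^{-1})_+^2=2\iint_E(F^{-1}(t)-u)\dd u\dd t,\qquad
\int_0^1(G-F)_+^2=2\iint_E(t-F(u))\dd u\dd t .
\]
On $E$ we have $t>F(0)$, and hence $t=F(F^{-1}(t))$. So $(t-F(u))/(F^{-1}(t)-u)\in[L,U]$ on $E$. Exchanging $F$ and $G$ and adding gives \eqref{eq:equiv}.

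Take $k,\eta,T$ from \eqref{eq:heavy} with $a=a_F^*$, and write $\mathcal B:=B_{\W_{L,U}}(F,\delta)$. Heavy intervals have length at least $\eta^{1/3}$, so $k\le2\eta^{-1/3}$. It follows that
\begin{equation}\label{eq:depth}
k\le3/\delta,\qquad\text{and $T$ meets at most $C\log(e/\delta)$ generations.}
\end{equation}

We prove the upper bound for all $\epsilon\le1$. As in Section~\ref{sec:first}, let $T^+$ consist of the heavy intervals and their neighbors of equal length. The partition $\mathcal P:=\partial T^+$ has at most $4k$ members, each of weight less than $\eta$. Adjacent members $P,P'$ satisfy $|P'|\ge|P|/2$. Indeed, the parent of $P'$ equals or touches a heavy interval $Q$ of length $2|P'|$. If $|P'|\le|P|/4$, then $Q$ is at distance less than $|P|$ from $P$. So is its heavy ancestor of length $|P|$, which contradicts $P\notin T^+$. Consequently, almost every point of $[0,1]$ lies in at most three of the intervals $2P$.

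Let $G\in\mathcal B$ and $g:=G-F$. If $P\in\mathcal P$ is inner, and $u,v\in2P$ lie to the left and to the right of $P$ respectively, then
\[
\sigma_G(P)\le\sigma_G([u,v])\le\sigma_F(3P)+|g(u)|+|g(v)| .
\]
Squaring and averaging over $u$ and $v$ gives $|P|\sigma_G(P)^2\le12U^2\eta+6\int_{2P}g^2$. If $P$ is not inner, then $|P|\sigma_G(P)^2\le U^2|P|^3\le U^2\eta$. By \eqref{eq:equiv},
\begin{equation}\label{eq:room}
\sum_{P\in\mathcal P}|P|\,\sigma_G(P)^2\le C\delta^2=Ck\eta .
\end{equation}
On each $P$, up to an additive constant, $G(u)$ equals either $Lu+\psi_P(u)$ or $Uu-\psi_P(u)$, where $\psi_P$ is nondecreasing with values in $[0,\sigma_G(P)]$. For each $P$, record which form is used and the integer $j_P:=\lceil\sigma_G(P)\sqrt{|P|/\eta}\,\rceil$. By \eqref{eq:room} and the Cauchy--Schwarz inequality, $\sum_Pj_P\le Ck$. Hence there are at most $e^{Ck}$ records.

For every $r>0$, the nondecreasing functions from $[0,1]$ to $[0,1]$ can be covered by at most $e^{C/r}$ balls of radius $r$ in $L^2$ \citep[Theorem 2.7.5]{VW1996}. Put $\epsilon':=\sqrt L\,\epsilon/7$. By rescaling, given the record, at most $\exp(Cj_P/\epsilon')$ functions are needed to approximate $\psi_P$ within $\epsilon'\sqrt\eta$ in $L^2(P)$. Let $V$ be the space of functions that are constant on each $P\in\mathcal P$. We have found at most $e^{Ck/\epsilon}$ translates of $V$ such that every $G\in\mathcal B$ is within $2\epsilon'\delta$ of one of them in $L^2$. The approximating function lies within $(\sqrt U+2)\delta$ of $F$. In each translate, such functions are contained in a Euclidean ball of radius $C\delta$ and dimension at most $4k$, which can be covered by $(C/\epsilon)^{4k}$ balls of radius $\epsilon'\delta$. Thus at most $e^{Ck/\epsilon}$ balls of $L^2$-radius $3\epsilon'\delta$ cover $\mathcal B$. Moving their centers into $\mathcal B$ and using \eqref{eq:equiv} gives $\log N(\delta\epsilon,\mathcal B,d_\W)\le Ck/\epsilon$.

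The lower bound rests on the following claim. Let $\mathcal S$ be a family of $n\ge1$ dyadic intervals. Suppose that each $I\in\mathcal S$ comes with a number $t_I>0$, an interval $J_I\supset I$ with $|J_I|\le3|I|$, and a function $G_I\in\W_{L,U}$ equal to $F$ outside $J_I$. Suppose also that, almost everywhere,
\begin{equation}\label{eq:hyp}
\begin{gathered}
\sum_{I\in\mathcal S}t_I\mathbf 1_{J_I}\le C,\qquad t_I|G_I-F|\le\frac{C\delta}{\sqrt{n|I|}},\\
t_I\min\{G_I'-L,\,U-G_I'\}\ge\frac{c_2\delta}{\sqrt{n|I|^3}}\quad\text{on }I,
\end{gathered}
\end{equation}
with a constant $c_2>0$. We claim that, for all $\epsilon$ below a positive constant,
\begin{equation}\label{eq:claim2}
\log N(\delta\epsilon,\mathcal B,d_\W)\ge cn/\epsilon .
\end{equation}
Granting the claim, it suffices to construct such a family with $n\ge ck$.

Suppose first that at least half of the heavy intervals are inner. We use the three lattice argument; see \citet{LN2019}. Label the interval $2^{-j}[i,i+3]$ by $(-1)^ji$ modulo $3$. Intervals with a given length and label tile the line, and both halves of an interval inherit its label. So two intervals with the same label are nested or have disjoint interiors. Choose a family $\mathcal S$ of $n\in[k/6,k]$ inner heavy intervals $I$ for which the intervals $J_I:=3I$ share a label. Let $G_I$ be obtained by replacing $F$ with its chord on $3I$, and let $t_I:=\sqrt{\eta/a_F^*(I)}\le1$. If $3I\subsetneq3I'$ with $I,I'\in\mathcal S$, then $a_F^*(I')\ge2a_F^*(I)$. The sum in \eqref{eq:hyp} is therefore bounded by a geometric series. Since $F(u)-Lu$ and $Uu-F(u)$ are nondecreasing, $|G_I-F|\le\sigma_F(3I)$. The slope of the chord is at distance $\sigma_F(3I)/(3|I|)$ from $\{L,U\}$. As $t_I\sigma_F(3I)=2U\sqrt{\eta/|I|}$ and $\eta\asymp\delta^2/n$, all of \eqref{eq:hyp} holds.

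Suppose next that fewer than half of the heavy intervals are inner. Each generation has at most two intervals that are not inner, so $k\le C\log(e/\delta)$ by \eqref{eq:depth}. Put $q:=(L+\min\{1,U\})/2$. For each $h=2^{-j}$, we construct an interval $J$ of length $h$ and a function $G\in\W_{L,U}$ that equals $F$ outside $J$ and has slope $q$ on $J$. If $F(h)\ge qh$, take $J=[0,h]$ and $G(u)=F(h)-q(h-u)$ on $J$. Otherwise, $F(h)-F(0)<qh$ and $F(1)-F(h)>q(1-h)$. The continuous function $u\mapsto F(u+h)-F(u)$ is then less than $qh$ at $0$ and greater than $qh$ at some multiple of $h$. It equals $qh$ at some $u$, and we take the chord on $J=[u,u+h]$. In both cases, $|G-F|\le Uh$. Now let $n:=1+\lfloor\frac23\log_2(1/\delta)\rfloor\ge ck$. For each $j=0,\ldots,n-1$, choose a dyadic interval $I\subset J$ of length $h/2$, and set $J_I:=J$, $G_I:=G$ and $t_I:=\delta/\sqrt{nh^3}$. The numbers $t_I$ form a geometric sequence with ratio $2^{3/2}$ and are at most $1$. Thus \eqref{eq:hyp} holds again.

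We finish by proving \eqref{eq:claim2}. For a small constant $\theta>0$, let
\[
G_0:=F+\theta\sum_{I\in\mathcal S}t_I(G_I-F).
\]
The endpoints of the intervals $J_I$ cut $[0,1]$ into finitely many pieces. By the first bound in \eqref{eq:hyp}, on each piece $G_0$ is a convex combination of $F$ and the $G_I$ with constant coefficients. It is also continuous on $[0,1]$, so $G_0\in\W_{L,U}$. Moreover, almost everywhere on each $I\in\mathcal S$,
\begin{equation}\label{eq:margin}
L+\gamma_I\le G_0'\le U-\gamma_I,\qquad\gamma_I:=\theta c_2\delta/\sqrt{n|I|^3}.
\end{equation}
Almost every point lies in $J_I$ for at most five intervals $I$ of each generation. Hence the sum $\sum_I|I|^{-1/2}\mathbf 1_{J_I}$ is at most a constant times its largest term, and
\[
\|G_0-F\|_2^2\le\frac{C\theta^2\delta^2}{n}\sum_{I\in\mathcal S}\frac{|J_I|}{|I|}\le C\theta^2\delta^2 .
\]

Consider the $2n$ children of members of $\mathcal S$, and call such a child \emph{free} if it contains no member of $\mathcal S$. If $P\subsetneq P'$ are two of these children, then $P'$ contains the member $\widehat P$, which is longer than any member contained in $P$. This shows that the free children are pairwise disjoint. It also shows that assigning to each nonfree child a longest member contained in it is injective. So there are at least $n$ free children, and we keep exactly $n$ of them.

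Divide each of these children $P$ into $M\ge1$ equal subintervals. On each subinterval, consider the nonnegative tent function with slopes $\pm\gamma_{\widehat P}$ that vanishes at its endpoints. The $nM$ tents are orthogonal, and each has squared norm $\theta^2c_2^2\delta^2/(96nM^3)$. By \eqref{eq:margin}, adding any subset of them to $G_0$ gives a member of $\W_{L,U}$. By \eqref{eq:equiv}, all these functions lie in $\mathcal B$ if $\theta$ is small enough. The Varshamov--Gilbert bound provides $e^{nM/8}$ of them at mutual $d_\W$-distances at least $c_3\delta/M$, for a constant $c_3>0$. Taking $M=\lfloor c_3/(2\epsilon)\rfloor$ for $\epsilon\le c_3/2$ proves \eqref{eq:claim2}. Integrating the two entropy bounds over $\epsilon$ gives the statement about $H_{L,U}$.
\end{proof}

The formula shows which targets in $\W_{L,U}$ have the largest local entropy.

\begin{proposition}\label{thm:rates2}
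Every $F\in\W_{L,U}$ satisfies
\[
c\sqrt{\log(e/\delta)}\le H_{L,U}(F,\delta)\le C\delta^{-1/2},\qquad0<\delta\le1 .
\]
If $L<F'<U$ on a set of positive measure, then $H_{L,U}(F,\delta)\asymp\delta^{-1/2}$. Otherwise, $H_{L,U}(F,\delta)=o(\delta^{-1/2})$ as $\delta\to0$. If $F$ consists of finitely many linear pieces with slopes in $\{L,U\}$, then $H_{L,U}(F,\delta)\asymp\sqrt{\log(e/\delta)}$. The constants in these two equivalences may depend on $F$.
\end{proposition}

\begin{proof}
Keep $k,\eta,T$ from the preceding proof. The leftmost interval of generation $j$ has weight $8^{-j}$, so $k\ge c\log(e/\delta)$. With \eqref{eq:depth} and Proposition~\ref{thm:second}, this gives the displayed bounds.

Let $\chi:=\min\{F'-L,U-F'\}$. Every dyadic interval $P$ satisfies $|P|(\int_P\chi)^2\le4U^2a_F^*(P)$. By H\"older's inequality,
\[
\int_0^1\chi^{2/3}\le C\sum_{P\in\partial T}a_F^*(P)^{1/3}\le C(k\delta)^{2/3}.
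\]
Hence $k\asymp1/\delta$ unless $\chi=0$ almost everywhere.

If $\chi=0$ almost everywhere, Lebesgue's differentiation theorem shows that $a_F^*(I)/|I|^3\to0$ as the dyadic interval $I$ shrinks to $u$, for almost every $u$. Let $I_\delta(u)$ be the smallest heavy interval containing $u$. Then
\[
(k\delta)^{2/3}\le\eta^{1/3}\,\#\partial T=2\int_0^1\frac{\eta^{1/3}}{|I_\delta(u)|}\dd u,
\qquad\frac{\eta}{|I_\delta(u)|^3}\le\frac{a_F^*(I_\delta(u))}{|I_\delta(u)|^3}\le1 .
\]
As $\delta$ decreases to $0$, so does $\eta$, and $I_\delta(u)$ either is eventually constant or shrinks to $u$. In both cases, the integrand tends to zero for almost every $u$. Dominated convergence gives $k\delta\to0$.

Finally, if $F$ has finitely many linear pieces with slopes in $\{L,U\}$, then each generation has a bounded number of intervals of positive weight. So $k=O(\log(e/\delta))$ by \eqref{eq:depth}.
\end{proof}

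In particular, the integral in the second counterexample of \citet{IJP2027} has order $\delta^{-1/2}$, and Condition~\ref{con:A} fails at every point of $\W_{L,U}$.

\section{Discussion}\label{sec:discussion}

The formulas above reduce local entropy assumptions in Wasserstein spaces to a computation involving only the target. For instance, the relaxed assumption $H_\W(F,\delta)=O(\delta^{\alpha-1})$ of \citet{IJP2025} holds if and only if $D_F(\delta)=O(\delta^{2\alpha-2})$. Every $\alpha\in[1/2,1)$ is the best exponent for some target, and $\alpha=1$ is never possible.

The entropy integral is also the correct measure of Gaussian complexity here. Sudakov's lower bound at scale $\epsilon_0\delta$ and Dudley's upper bound, combined with \eqref{eq:intro}, show that the set of quantile functions of $B_\W(F,\delta)$ has Gaussian width of order $\delta\sqrt{D_F(\delta)}$ in $L^2(0,1)$. Finer chaining in the metric $d_\W$ alone therefore cannot improve on the integral. This does not imply that Fr\'echet regression estimators converge slowly, since arguments that use more structure can avoid entropy, as the projection argument of \citet{PM2026} does.

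We have not optimized the constants, and our lower bounds on covering numbers are stated only for $\epsilon\le\epsilon_0$. The case $p=\infty$ and ground spaces that do not satisfy Condition~\ref{con:B} are not covered by our results.

\end{document}
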